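# A Simple Proof of Sound and Complete Contract Negotiation in Two-Objective Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand, Nayak and Schmuck showed that two players on a finite turn-based game graph, each with a parity objective, can negotiate an assume-guarantee contract in polynomial time. The contract keeps every jointly winning play and lets the players choose their strategies independently. We give a short, self-contained proof of this theorem. We keep their template language and their negotiation loop, and replace the recursive procedure that each player runs locally. The new procedure rests on one rule: delete a vertex if it cannot reach an even priority at least as large as its own. The proof needs no recursion on priorities and no game solver. On a graph with $n$ vertices and $m$ edges, the resulting negotiation takes at most $n+1$ rounds and $O(n^2m)$ time, where the original bound was $O(n^6)$. A preliminary exchange of deleted vertices reduces the time to $O(nm)$.

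## 1 Introduction

*Games on graphs* model components that share a state space and take turns in changing it. When each component has its own specification, it may be impossible for either to succeed alone, although they can succeed together. A *contract* records the help that each may expect from the other, so that their controllers can be designed separately.

Anand, Nayak and Schmuck [1] compute such contracts for two parity objectives by *negotiation*. In each round, each player computes a *template* for its own moves and a template for the moves of the other player. If the templates conflict, the objectives are strengthened and a new round begins. The main theorem of [1] says that this process ends in polynomial time with a contract that loses no jointly winning play. Moreover, each player can realize its side of the contract alone, from every vertex at which such a play starts.

**Example 1.** The following game is taken from [1, Fig. 2]. Player 0 moves at $a$ and $d$, Player 1 moves at $b$ and $c$, and the edges are
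$$aa,\quad ab,\quad ac,\quad bb,\quad bd,\quad ca,\quad cc,\quad dc.$$
Player 0 wants to visit $c$ infinitely often, and Player 1 wants to visit $d$ finitely often. Which vertices can recur in a play that satisfies both? Player 1 rules out $d$. Without $d$ there is no path from $b$ to $c$, so Player 0 rules out $b$. Neither objects to the remaining set $\{a,c\}$. The players can therefore agree to move towards this set, to leave it finitely often, and to keep moving towards $c$.

We show that this reasoning suffices for all parity objectives. A play is winning exactly if, for each recurring vertex, an even priority that is at least as large also recurs. Templates can force a target to recur whenever it is *reachable* from a recurring vertex, and they can do so for many targets at once. It is therefore enough to delete vertices until each remaining vertex can reach a suitable even priority. This simplifies the proof in [1] in three ways.

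(i) **One construction gives the local templates.** In [1] they come from separate constructions for safety, Büchi and co-Büchi objectives, combined by a recursion in the style of Zielonka [9] that calls cooperative game solvers. Correctness requires an induction on priorities with an odd and an even case. Here two lemmas on reachability suffice.

(ii) **One vertex set describes the state of the negotiation.** The graph and the priorities never change, so strengthened objectives need not be converted back into parity games.

(iii) **Termination is immediate.** Players who keep the same vertices forbid the same edges, and so have no conflict. This replaces a lexicographic induction.

We obtain all conclusions of [1, Thms. 24 and 25, Prop. 26, Cor. 27] for arbitrary two-objective parity games, and we reprove the local result [1, Thm. 19] on the way. The conflict test and the strengthening step are those of [1]. The local subroutine is new. Its templates may differ from those of the recursive subroutine, and our time bounds refer to the new one.

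Several ingredients are known. The deletion rule is the parity case of the pruning used by Kesten, Pnueli and Raviv [6] to find strongly fair paths; see also Emerson and Lei [5]. The templates are due to Anand et al. [2, 3]. Lemma 8 is a variant of the frontier construction of [2], and the idea of combining live groups that lead to a set with co-live edges that leave it appears in [3]. Lemma 5 and the final passage from templates to contracts follow [1]. All of these are proved below in the form we need. Our contribution is the observation that the pruned set alone determines suitable templates and controls their conflicts. For later work on permissive assumptions see [7, 8], and for decoupling by a random scheduler see [4]. We know of no earlier proof of the theorem that avoids the recursion.

**Outline.** Section 2 fixes notation and Section 3 states the problem. Section 4 constructs the local templates. Section 5 describes the negotiation and proves the main result, Theorem 11.

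## 2 Preliminaries

**Game Graphs.** A *game graph* is a finite directed graph $G=(V,E)$ with a partition $V=V_0\uplus V_1$, in which every vertex has a successor. We put $n=|V|$ and $m=|E|\ge n$. Player $i$ *owns* the vertices in $V_i$ and their outgoing edges. For $H\subseteq E$, let $\mathit{src}(H)$ be the set of sources of edges in $H$. For $X\subseteq V$, let $\mathit{out}(X)$ be the set of edges from $X$ to $V\setminus X$. A path is *nonempty* if it has an edge, and is an *$F$-path* if all its edges lie in $F$.

A *play* $\rho$ is an infinite path, and $\mathrm{Inf}(\rho)$ is the set of vertices it visits infinitely often. A play eventually stays in $\mathrm{Inf}(\rho)$. Hence, for all $u,v\in\mathrm{Inf}(\rho)$, there is a nonempty path from $u$ to $v$ inside $\mathrm{Inf}(\rho)$.

**Winning Conditions.** Objectives are written in LTL, with $\Box$ for "always" and $\Diamond$ for "eventually". The set of plays satisfying $\Phi$ is $\mathcal L(\Phi)$, and $\Phi\equiv\Phi'$ means $\mathcal L(\Phi)=\mathcal L(\Phi')$. In a *two-objective parity game* $(G,\Phi_0,\Phi_1)$, Player $i$ has a priority function $\mathbb P_i\colon V\to\mathbb N$, and $\Phi_i$ requires the largest value of $\mathbb P_i$ on $\mathrm{Inf}(\rho)$ to be even.

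We say that $t$ *answers* $v$ (for Player $i$) if $\mathbb P_i(t)$ is even and $\mathbb P_i(t)\ge\mathbb P_i(v)$. Looking at a vertex of largest priority in $\mathrm{Inf}(\rho)$ shows that
$$\rho\in\mathcal L(\Phi_i)\iff\text{every vertex of }\mathrm{Inf}(\rho)\text{ is answered by a vertex of }\mathrm{Inf}(\rho).\tag{1}$$

**Strategies.** A strategy $\pi_i$ of Player $i$ maps each finite path ending in $V_i$ to a successor of its last vertex. A *$\pi_i$-play* is a play that agrees with these choices. A *profile* $(\pi_0,\pi_1)$ determines one play from each vertex.

**Winning.** The strategy $\pi_i$ *wins* $\Phi$ from $v$ if all $\pi_i$-plays from $v$ satisfy $\Phi$. The set of vertices from which Player $i$ has such a strategy is $\langle\!\langle i\rangle\!\rangle\Phi$. The *cooperative winning region* $\langle\!\langle 0,1\rangle\!\rangle\Phi$ is the set of vertices from which the play of some profile satisfies $\Phi$. Equivalently, it is the set of first vertices of plays in $\mathcal L(\Phi)$.

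## 3 Contract-Based Synthesis

The goal is to replace the two objectives by two specifications that can be enforced separately and that together admit the same plays.

**Definition 2** ([1]). Specifications $(\Phi_0^\bullet,\Phi_1^\bullet)$ are *independently realizable and maximally cooperative* (iRmaC) for $(G,\Phi_0,\Phi_1)$ if
$$\Phi_0^\bullet\wedge\Phi_1^\bullet\equiv\Phi_0\wedge\Phi_1\tag{2a}$$
and
$$\langle\!\langle 0\rangle\!\rangle\Phi_0^\bullet\cap\langle\!\langle 1\rangle\!\rangle\Phi_1^\bullet=\langle\!\langle 0,1\rangle\!\rangle(\Phi_0\wedge\Phi_1).\tag{2b}$$

**Problem 3.** Find iRmaC specifications for a two-objective parity game by a distributed computation. Both players know $G$, only Player $i$ reads $\mathbb P_i$, and the players exchange only vertex sets and templates.

## 4 Contracts as Templates

We first recall the templates of [1, 2, 3] and the properties required of them. We then construct them.

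### 4.1 Permissive Templates

A *live group* is a set $H\subseteq E$. A play *respects* $H$ if it takes edges of $H$ infinitely often or visits $\mathit{src}(H)$ only finitely often.

A *template* is given by a triple $(S,D,\mathcal H)$. Here $S,D\subseteq E$, and $\mathcal H$ is a set of pairs $(R,H_\ell)$, where $R\subseteq V$ and $H_\ell$ is a set of live groups. A play $\rho$ satisfies the template if

- it takes no edge of $S$ (the *unsafe* edges),
- it takes edges of $D$ (the *co-live* edges) only finitely often, and
- for each $(R,H_\ell)\in\mathcal H$ with $R\cap\mathrm{Inf}(\rho)\ne\emptyset$, it respects every group in $H_\ell$.

The conjunction of two templates is given by their componentwise union. A *Player $j$ template* is one whose edges are all owned by Player $j$. A strategy $\pi_j$ *follows* a template if all $\pi_j$-plays, from all vertices, satisfy it.

**Definition 4.** A template $(S,D,\mathcal H)$ is *conflict-free* if every vertex has an outgoing edge outside $S\cup D$ and, for each of its live groups $H$, every vertex of $\mathit{src}(H)$ has an outgoing edge in $H\setminus(S\cup D)$.

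**Lemma 5.** Every conflict-free Player $j$ template is followed by a Player $j$ strategy, which can be constructed in time $O(m)$.

*Proof.* At each of its vertices, let Player $j$ cycle through the outgoing edges outside $S\cup D$. Then no edge of $S\cup D$ is ever taken. If some $v\in\mathit{src}(H)$ is visited infinitely often, then each of these edges at $v$ is taken infinitely often, and one of them lies in $H$. ∎

### 4.2 Contracted Strategy-Masks

**Definition 6** ([1]). A *contracted strategy-mask* (CSM) for Player $i$ is a pair $(\Psi_i,\Pi_i)$. The *assumption* $\Psi_i$ is a Player $1-i$ template, and the *strategy template* $\Pi_i$ is a Player $i$ template. The CSM is *adequately permissive* for an objective $\Phi$ if it is

(i) *sufficient:* if $\pi_i$ follows $\Pi_i$ and $\pi_{1-i}$ follows $\Psi_i$, then their play from any vertex of $\langle\!\langle 0,1\rangle\!\rangle\Phi$ satisfies $\Phi$;

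(ii) *implementable:* $\langle\!\langle i\rangle\!\rangle\Pi_i=\langle\!\langle 1-i\rangle\!\rangle\Psi_i=V$;

(iii) *permissive:* $\mathcal L(\Phi)\subseteq\mathcal L(\Psi_i)$.

CSMs for the two players are *compatible* if each Player $i$ has a strategy following $\Psi_{1-i}\wedge\Pi_i$.

### 4.3 Computing Adequately Permissive CSMs

Fix a player $i$ and a set $U\subseteq V$. We construct a CSM for
$$\Phi_i^U:=\Phi_i\wedge\Diamond\Box U.$$
The case $U=V$ is the parity objective itself.

**Pruning.** Call $v\in X$ *stuck in $X$* if no nonempty path inside $X$ leads from $v$ to a vertex that answers $v$. Starting with $X=U$, delete stuck vertices from $X$, one at a time, until there are none. Let $U_i$ be the set that remains.

**Lemma 7.** If $\rho$ satisfies $\Phi_i$ and $\mathrm{Inf}(\rho)\subseteq X$, then no vertex of $\mathrm{Inf}(\rho)$ is stuck in $X$. Consequently, $\mathrm{Inf}(\rho)\subseteq U_i$ for every $\rho\in\mathcal L(\Phi_i^U)$.

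*Proof.* By (1), each $v\in\mathrm{Inf}(\rho)$ is answered by some $t\in\mathrm{Inf}(\rho)$, and a nonempty path inside $\mathrm{Inf}(\rho)$ leads from $v$ to $t$. So $v$ is not stuck, and every deletion preserves the inclusion $\mathrm{Inf}(\rho)\subseteq X$. ∎

**Live Groups.** Given $F\subseteq E$ and a target $T\subseteq V$, we search backwards from $T$ and give preference to Player $i$. Put $X_0=T$. For $k=0,1,\dots$, let $B_k$ be the set of edges of $F$ from $V\setminus X_k$ into $X_k$. Stop if $B_k=\emptyset$. Otherwise put
$$H_k=\begin{cases}\text{the Player } i\text{ edges of }B_k&\text{if there are any,}\\ B_k&\text{otherwise,}\end{cases}\qquad X_{k+1}=X_k\cup\mathit{src}(H_k).$$
The sets $X_k$ grow strictly, so the search stops. Let $\mathrm{Groups}_i(F,T)$ be the set of all $H_k$. These groups are disjoint subsets of $F$, and each has a single owner.

**Lemma 8.** Let $\rho$ be a play.

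(a) If $\rho$ respects all groups in $\mathrm{Groups}_i(F,T)$ and some vertex of $\mathrm{Inf}(\rho)$ has an $F$-path to $T$, then $\mathrm{Inf}(\rho)$ meets $T$.

(b) If $\mathrm{Inf}(\rho)$ meets $T$ and $\rho$ eventually takes only edges of $F$, then $\rho$ respects all groups in $\mathrm{Groups}_i(F,T)$ owned by Player $1-i$.

*Proof.* (a) No edge of $F$ enters the last set $X_k$. This set therefore contains every vertex with an $F$-path to $T$, and so it meets $\mathrm{Inf}(\rho)$. If $\mathrm{Inf}(\rho)$ meets $X_{j+1}=X_j\cup\mathit{src}(H_j)$, then it meets $X_j$, because $\rho$ respects $H_j$ and all edges of $H_j$ end in $X_j$. Hence it meets $X_0=T$.

(b) A group $H_k$ owned by Player $1-i$ is all of $B_k$. Suppose that $\rho$ visits $\mathit{src}(H_k)\subseteq V\setminus X_k$ infinitely often. It also visits $T\subseteq X_k$ infinitely often, so it enters $X_k$ infinitely often. From some point on, each entering edge lies in $F$, and thus in $B_k=H_k$. ∎

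**The Templates.** Let $W_i\supseteq U_i$ be the set of vertices from which $U_i$ is reachable in $G$, and put
$$S_i=\mathit{out}(W_i),\qquad D_i=\mathit{out}(U_i),\qquad F_i=E\setminus(S_i\cup D_i).\tag{3}$$
Give each $v\in W_i$ the target
$$T(v)=\begin{cases}\{t\in U_i\mid t\text{ answers }v\}&\text{if }v\in U_i,\\ U_i&\text{otherwise.}\end{cases}$$
Then
$$\text{every }v\in W_i\text{ has a nonempty }F_i\text{-path to }T(v).\tag{4}$$
For $v\in U_i$ this holds because $v$ is not stuck in $U_i$ and edges inside $U_i$ belong to $F_i$. For $v\notin U_i$, take a shortest path to $U_i$. It stays in $W_i$, and none of its edges starts in $U_i$.

Now consider the template
$$\Bigl(S_i,\ D_i,\ \bigl\{(\{v\},\mathrm{Groups}_i(F_i,T(v)))\bigm| v\in W_i\bigr\}\Bigr).$$
Let $\Pi_i$ keep its unsafe edges, co-live edges and groups owned by Player $i$. Let $\Psi_i$ keep those owned by Player $1-i$. Each group retains its condition $\{v\}$, so the template above is equivalent to $\Psi_i\wedge\Pi_i$. We write $\mathrm{LocalTemp}_i(U)$ for the output $(U_i,\Psi_i,\Pi_i)$.

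Edges starting outside $W_i$ all belong to $F_i$. Together with (4), this gives:
$$\text{every vertex has an outgoing edge in }F_i,\text{ and all groups of }\Psi_i\text{ and }\Pi_i\text{ are subsets of }F_i.\tag{5}$$

**Theorem 9.** $\mathrm{LocalTemp}_i(U)$ can be computed in time $O(nm)$, and the following hold.

(a) Every play that starts in $W_i$ and satisfies $\Psi_i\wedge\Pi_i$ satisfies $\Phi_i^U$.

(b) Every play that satisfies $\Phi_i^U$ starts in $W_i$ and satisfies $\Psi_i$.

(c) The CSM $(\Psi_i,\Pi_i)$ is adequately permissive for $\Phi_i^U$, and $W_i=\langle\!\langle 0,1\rangle\!\rangle\Phi_i^U$.

*Proof.* (a) Such a play $\rho$ avoids $S_i$, so it stays in $W_i$. By (4) and Lemma 8(a), $\mathrm{Inf}(\rho)$ meets $T(v)$ for every $v\in\mathrm{Inf}(\rho)$. In particular, $\rho$ visits $U_i$ infinitely often. It takes edges of $D_i$ only finitely often, so $\mathrm{Inf}(\rho)\subseteq U_i\subseteq U$. Thus, for every $v\in\mathrm{Inf}(\rho)$, the vertices of $T(v)$ answer $v$. By (1), $\rho$ satisfies $\Phi_i$.

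(b) Let $\rho$ satisfy $\Phi_i^U$. By Lemma 7, $\mathrm{Inf}(\rho)\subseteq U_i$. Hence all vertices of $\rho$ lie in $W_i$, and $\rho$ avoids $S_i$. Eventually $\rho$ takes only edges inside $U_i$, which lie in $F_i$ and so are not co-live. For $v\in\mathrm{Inf}(\rho)$, (1) shows that $\mathrm{Inf}(\rho)$ meets $T(v)$. By Lemma 8(b), $\rho$ respects the groups of $\Psi_i$ with condition $\{v\}$.

(c) By (5), both templates are conflict-free, so Lemma 5 gives strategies following them. This is implementability. By (a), these strategies together satisfy $\Phi_i^U$ from every vertex of $W_i$. By (b), no play from another vertex does. So $W_i$ is the cooperative winning region, and (a) and (b) give sufficiency and permissiveness.

*Complexity analysis.* After the vertices have been sorted by priority once, the stuck vertices of a set $X$ can be found in time $O(m)$. Go through the vertices $t\in X$ of even priority in decreasing order of priority. Give the label $\mathbb P_i(t)$ to every unlabelled vertex with a nonempty path to $t$ inside $X$. The labelled set stays closed under predecessors in $X$, so later backward searches need not enter it, and each edge is inspected at most twice. A vertex is stuck exactly if its label is missing or smaller than its priority. There are at most $n$ deletions, so pruning takes time $O(nm)$.

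The set $W_i$ needs one backward search. Each of the at most $n$ calls of $\mathrm{Groups}_i$ also takes time $O(m)$. Keep one list for each player, and put an edge of $F$ on its owner's list when its end vertex joins $X_k$. To obtain $H_k$, empty the list of Player $i$, discarding edges whose source is in $X_k$. If no edge survives, do the same with the other list. Each edge is inserted and removed at most once. ∎

## 5 Negotiation for Compatible CSMs

### 5.1 Resolving Conflicts

The players maintain a common set $U$ of vertices that may still recur. After a conflict, they keep only the vertices that neither of them has deleted.

> **Algorithm 1: Negotiate**
>
> 1. Set $U\gets V$.
> 2. Each Player $i$ computes $(U_i,\Psi_i,\Pi_i)\gets\mathrm{LocalTemp}_i(U)$ and sends $U_i$ and $\Psi_i$ to the other player.
> 3. Each Player $i$ tests whether $\Psi_{1-i}\wedge\Pi_i$ is conflict-free. If both tests succeed, return $(\Phi_0^U,\Phi_1^U)$, $(\Psi_0,\Pi_0)$ and $(\Psi_1,\Pi_1)$.
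> 4. Otherwise set $U\gets U_0\cap U_1$ and go to step 2.

**Remark 10.** This is the loop of [1, Alg. 1], with $\mathrm{LocalTemp}$ as its local subroutine. In that loop, Player $i$ reports its cooperative winning region $W_i$ and a set $\mathcal C_i$ of vertices that its winning plays visit only finitely often. Both objectives are then conjoined with the left-hand side of the formula below. For $\mathcal C_i=W_i\setminus U_i$ we have
$$\Box(W_0\cap W_1)\wedge\Diamond\Box\neg(\mathcal C_0\cup\mathcal C_1)\ \equiv\ \Diamond\Box(U_0\cap U_1),$$
because $W_i\setminus\mathcal C_i=U_i$ and a play that eventually stays in $U_i$ lies entirely in $W_i$. This strengthening is therefore exactly step 4.

### 5.2 Properties of Negotiate

We can now prove the main result, which solves Problem 3.

**Theorem 11.** Let $(G,\Phi_0,\Phi_1)$ be a two-objective parity game, and let $Z=\langle\!\langle 0,1\rangle\!\rangle(\Phi_0\wedge\Phi_1)$. Algorithm 1 terminates after at most $n+1$ rounds, in time $O(n^2m)$. For its output, put
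$$\Phi_i^\bullet:=\Psi_{1-i}\wedge(\Psi_i\Rightarrow\Phi_i^U).$$
Then the following hold.

(i) The two CSMs are compatible, and $(\Psi_i,\Pi_i)$ is adequately permissive for $\Phi_i^U$. A Player $i$ strategy following $\Psi_{1-i}\wedge\Pi_i$ can be constructed in time $O(m)$.

(ii) Every Player $i$ strategy following $\Psi_{1-i}\wedge\Pi_i$ wins $\Phi_i^\bullet$ from every vertex of $Z$. Any profile of two such strategies satisfies $\Phi_0\wedge\Phi_1$ from every vertex of $Z$.

(iii) $(\Phi_0^\bullet,\Phi_1^\bullet)$ are iRmaC specifications for $(G,\Phi_0,\Phi_1)$.

*Proof.* **Termination.** The sets in (3) depend only on $G$ and $U_i$. So if $U_0=U_1$, then $F_0=F_1$. This common set contains no unsafe or co-live edge of either CSM. By (5), it contains all their live groups and an outgoing edge of every vertex. Hence both tests succeed.

A failed round therefore has $U_0\ne U_1$. Both sets are contained in $U$, so step 4 makes $U$ strictly smaller, and at most $n$ rounds fail. Each round takes time $O(nm)$, by Theorem 9 and because the tests are linear in the size of the templates. Claim (i) follows from Theorem 9(c) and Lemma 5.

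**Preservation of Plays.** Throughout the algorithm,
$$\Phi_0^U\wedge\Phi_1^U\equiv\Phi_0\wedge\Phi_1.\tag{6}$$
This is clear for $U=V$. By Lemma 7, a play satisfying the left-hand side eventually stays in $U_0\cap U_1$, so step 4 preserves (6). For the output we obtain
$$\Phi_0^\bullet\wedge\Phi_1^\bullet\ \equiv\ \Psi_0\wedge\Psi_1\wedge\Phi_0^U\wedge\Phi_1^U\ \equiv\ \Phi_0^U\wedge\Phi_1^U\ \equiv\ \Phi_0\wedge\Phi_1.$$
The three steps use propositional logic, Theorem 9(b) and (6), respectively. This proves (2a).

**Decoupled Strategies and Completeness.** By (6) and Theorem 9(b), $Z\subseteq W_i$. Let $\pi_i$ follow $\Psi_{1-i}\wedge\Pi_i$. Every $\pi_i$-play from $Z$ satisfies $\Psi_{1-i}$ and $\Pi_i$. If it also satisfies $\Psi_i$, then it satisfies $\Phi_i^U$ by Theorem 9(a). So $\pi_i$ wins $\Phi_i^\bullet$ from every vertex of $Z$. Together with (2a), this proves (ii). Such strategies exist by (i), and therefore
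$$Z\subseteq\langle\!\langle 0\rangle\!\rangle\Phi_0^\bullet\cap\langle\!\langle 1\rangle\!\rangle\Phi_1^\bullet.$$

**Soundness.** Conversely, suppose that each Player $i$ has a strategy winning $\Phi_i^\bullet$ from $v$. The play of these two strategies from $v$ satisfies $\Phi_0^\bullet\wedge\Phi_1^\bullet$, so $v\in Z$ by (2a). This proves (2b), and hence (iii). ∎

The next value of $U$ does not depend on the live groups of a failed round. The players can save time by agreeing on $U$ before they build any template.

**Corollary 12.** For every two-objective parity game, an output satisfying (i)–(iii) of Theorem 11 can be computed in time $O(nm)$, in the distributed manner of Problem 3.

*Proof.* Start with $U=V$. As long as one of the players finds a vertex that is stuck in $U$ for its own priorities, it announces this vertex and both delete it. There are at most $n$ deletions, and each search takes time $O(m)$. Every deletion preserves (6), by Lemma 7.

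Now run Algorithm 1 from step 2. No vertex is stuck, so $U_0=U_1=U$ and the first round succeeds. The proof of (i)–(iii) used the initial value of $U$ only through (6), and so it applies unchanged. ∎

**Example 13.** In Example 1, let $\mathbb P_0$ be $2$ at $c$ and $1$ elsewhere, and let $\mathbb P_1$ be $1$ at $d$ and $0$ elsewhere. The first round of Algorithm 1 gives $U_0=V$ and $U_1=\{a,b,c\}$. Player 0 assumes the live group $\{bd\}$, while Player 1 declares $bd$ co-live, so there is a conflict. In the second round, $b$ is stuck for Player 0, which gives $U_0=\{a,c\}$, and the conflict persists. In the third round, $U_0=U_1=\{a,c\}$. No edge is unsafe, only $ab$ is co-live, and the negotiation ends.
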